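\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\LL}{\operatorname{LL}}

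\title{Confidence Horizons with Arbitrary Boundaries\\ and Exponentially Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence horizon is a sequence of large-sample confidence intervals that covers a mean at every sample size in a window $[m,\Delta m]$. Mathis and Waudby-Smith showed that power boundaries with exponent $q$ have miscoverage probability $\alpha+o(1)$, and that this is uniform over all $\Delta$ when $q\neq1/2$. We prove the multiplicative guarantee $\alpha(1+o(1))$, uniformly over all boundaries, all sets of peeking times and all horizons, finite or infinite. For Student's statistic and i.i.d.\ data with $\kappa\in(2,3]$ moments, it holds whenever $\log(1/\alpha)=o(m^{1-2/\kappa})$, and we show that this range is optimal. We also prove the additive guarantee uniformly over all boundaries and horizons, under hypotheses weaker than theirs. This covers the remaining case $q=1/2$. Both results allow martingale dependence and follow from one finite-sample inequality for the Skorokhod embedding. As an illustration, we monitor exponentially many data streams at once.
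\end{abstract}

\section{Introduction}

An analyst who monitors an experiment between sample sizes $m$ and $\Delta m$ needs intervals that are valid simultaneously over that window. Mathis and Waudby-Smith \cite{MW} call such intervals \emph{confidence horizons}. They calibrate intervals of width proportional to $t^{-q}$ against a Wiener process. Their main theorem states that the probability of ever missing the mean is $\alpha+o(1)$ as $m\to\infty$.

That theorem leaves two questions open. The first concerns the boundary. The theorem treats one power boundary at a time, and for the square-root boundary $q=1/2$ it is uniform only over bounded $\Delta$. This boundary is their leading example and the continuous version of Pocock's test.

The second concerns the level. An additive error $o(1)$ is uninformative once $\alpha$ is smaller than the error. This happens as soon as many metrics or arms are monitored with a multiplicity correction, where one needs the \emph{ratio} of true to nominal miscoverage to tend to one. The usual strong approximations cannot give this at exponentially small levels, because under finitely many moments they can fail with polynomially small probability.

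We answer both questions. Precise statements are in Section~\ref{sec:main}.

\begin{tcolorbox}
\begin{theorem}[Brief and informal]
Take any boundary and any set of peeking times from $m$ onward. Let $\alpha$ be the probability that a Wiener process crosses the boundary at those times.
\begin{enumerate}
\item[(i)] For i.i.d.\ data with a finite third moment and the sample variance,
\[
\P(\text{some interval misses the mean})=\alpha\,(1+o(1)),
\]
uniformly over all such choices with $\log(1/\alpha)=o(m^{1/3})$. There are versions for other moments and for martingales. The range is the largest possible over a moment class.
\item[(ii)] Under conditions weaker than those of \cite{MW}, the same probability is $\alpha+o(1)$, uniformly over all choices. In particular, their confidence horizons are strongly uniform for every $q$, including $q=1/2$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The range in (i) is the one known for a single $t$-test. Thus continuous monitoring, even for an infinite time, does not shrink the range of levels at which Gaussian calibration is accurate.

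\paragraph{Outline.} Section~\ref{sec:prelim} recalls the results of \cite{MW}, and Section~\ref{sec:main} states ours. Section~\ref{sec:streams} applies them to many streams. Section~\ref{sec:info} treats monitoring in information time, where the variances need not stabilize. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation.} The square-integrable variables $(X_t)_{t\ge1}$ are adapted to a filtration $(\cF_t)$ generated by a sequence of observations in a Polish space. Put $\mu_t=\E[X_t\mid\cF_{t-1}]$, $\xi_t=X_t-\mu_t$, $\sigma_t^2=\E[\xi_t^2\mid\cF_{t-1}]$, and
\[
S_t=\sum_{i\le t}\xi_i,\qquad Q_t=\sum_{i\le t}\xi_i^2,\qquad V_t=\sum_{i\le t}\sigma_i^2,\qquad \check\sigma_t^2=\frac{Q_t}{t}-\frac{S_t^2}{t^2}.
\]
The sample mean is $\hat\mu_t$ and the target is $\tilde\mu_t=t^{-1}\sum_{i\le t}\mu_i$, so that $\hat\mu_t-\tilde\mu_t=S_t/t$. The analyst's variance estimator is $\hat\sigma_t^2$. When $\mu_t$ is constant, $\check\sigma_t^2$ is the ordinary sample variance. For a family $\cP$ of laws, $Y_t=\bar o_\cP(1)$ means that $\sup_{\P\in\cP}\P(\sup_{t\ge m}|Y_t|>\eta)\to0$ for each $\eta>0$. The letter $W$ denotes a standard Wiener process.

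\paragraph{Brief Literature Review.} The closest work is \cite{MW}, which builds on asymptotic confidence sequences \cite{RS,WS24,BKL,WKR}. The coverage guarantees in these papers are additive. For a fixed i.i.d.\ law, square-root boundaries on long windows are the subject of the Darling--Erd\H{o}s theorem \cite{DE,Ein}. Its self-normalized form \cite{CSW} needs weaker moment conditions than ours, for that boundary and at fixed levels.

For relative error at a single sample size, the optimal range is due to Shao \cite{Shao} and Jing, Shao and Wang \cite{JSW}. Martingale versions are in \cite{FGLS,FS}. Liu, Shao and Wang \cite{LSW} obtained the same range for $\max_{k\le n}S_k/\sqrt{Q_n}$, and Liu, Shao, Shi and Xu \cite{LSSX} recently gave sharp error bounds for that statistic. It corresponds to a flat boundary and uses the terminal normalizer $Q_n$, which is not available at interim looks. Large and moderate deviation approximations for regular boundaries are developed in \cite{Woo,Bor,CL}. We know of no earlier relative error theorem for studentized sums that is uniform over boundaries and horizons.

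Our proof uses several classical ideas. Rates of convergence were derived from the Skorokhod--Strassen embedding \cite{Str} by Heyde and Brown \cite{HB}. Cutting logarithmic time into pieces of length $b^{-2}$ at height $b$ is familiar from Pickands \cite{Pic}. Large summands are removed by the Cauchy--Schwarz inequality, as in \cite{JSW,LSW}. Our change of measure is a Doob transform version of Cram\'er's tilting. The main new step shows that the embedding remains accurate \emph{conditionally on a rare crossing} by either of the two coupled processes.

\section{Preliminaries}\label{sec:prelim}

Let $\Psi(\cdot;\Delta,q)$ be the distribution function of $\sup_{s\in[1,\Delta]}|W(s)|s^{q-1}$, which is continuous. The confidence horizon of \cite{MW} is
\begin{equation}\label{eq:MW}
\bar C_t=\hat\mu_t\pm\hat\sigma_t\,(m/t)^q\,m^{-1/2}\,\Psi^{-1}(1-\alpha;\Delta,q),\qquad t\in\N\cap[m,\Delta m].
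\end{equation}
The one-sided version is calibrated with $W$ in place of $|W|$. The horizon is \emph{strongly uniform} if its miscoverage probability minus $\alpha$ tends to zero uniformly over $\P\in\cP$, $\alpha\in(0,1)$ and $\Delta\ge1$. It is \emph{weakly uniform} if this holds on bounded sets of $\Delta$. Conditions 1--5 of \cite{MW} contain, respectively, the following requirements.
\begin{enumerate}
\item[(M1)] $\sup_{\P}\sum_t t^{-1-\delta_0}\E|\xi_t|^\kappa<\infty$ for some $\kappa>2$ and $0<\delta_0<\kappa/2-1$.
\item[(M2)] $\sup_\P t^{\rho_0}|V_t/t-\sigma_\P^2|\to0$ for some $\rho_0>0$, and $\liminf_t\inf_\P\sigma_t^2>0$.
\item[(M3)] $(\log t)\,|t\hat\sigma_t^2/V_t-1|=\bar o_\cP(1)$.
\item[(M4)] $t^{\rho_0}|V_t/t-\sigma_\P^2|\to0$ almost surely, for constants $\rho_0,\sigma_\P>0$.
\item[(M5)] $\sum_tV_t^{-2/\kappa}\,\E[\xi_t^21\{|\xi_t|>V_t^{1/\kappa}\}\mid\cF_{t-1}]<\infty$ almost surely, for some $\kappa>2$.
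\end{enumerate}
Their main result \cite[Theorem 3.3]{MW} assumes independence and (M1)--(M3). It gives strong uniformity for each fixed $q\ne1/2$ and weak uniformity for $q=1/2$. Their Theorem 3.7 gives the same conclusions under martingale dependence, for a single law satisfying (M3)--(M5).

\section{Confidence Horizons for Arbitrary Designs}\label{sec:main}

\subsection{Defining Designs}

\begin{definition}[Designs and schedules]
A \emph{design} $\cD$ is a countable set of \emph{constraints} $(s,\iota,b)\in[1,\infty)\times\{-1,1\}\times\R$, each consisting of a look $s$, a sign $\iota$ and a threshold $b$. Its \emph{level} is
\[
\alpha(\cD)=\P\big(\exists (s,\iota,b)\in\cD:\ \iota W(s)>b\sqrt s\big).
\]
A \emph{schedule} assigns a possibly random sample size $t(s)\in\N$ to each look. An \emph{$m$-schedule} is a deterministic schedule with $t(s)\in\{\lfloor ms\rfloor,\lceil ms\rceil\}$. The \emph{miscoverage event} is
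\[
\hE(\cD)=\Big\{\exists (s,\iota,b)\in\cD:\ \iota(\hat\mu_{t}-\tilde\mu_{t})>b\,\hat\sigma_{t}/\sqrt{t}\ \text{ at } t=t(s)\Big\}.
\]
\end{definition}

Finite designs are group sequential methods, and designs with unbounded looks include confidence sequences. A continuous boundary is represented by its rational looks. No regularity or symmetry of the thresholds is assumed. The proofs are unchanged if $>$ is replaced by $\ge$ in $\hE(\cD)$, so the intervals may be open or closed.

\subsection{Relative Error for Independent Data}

We begin with the i.i.d.\ case of Theorem~\ref{thm:relative} below.

\begin{proposition}[Relative error for Student's statistic]\label{prop:iid}
Let $(X_t)$ be i.i.d.\ with variance $\sigma^2>0$ and $\E|\xi_1|^\kappa\le B\sigma^\kappa$, where $\kappa\in(2,4]$. If $\kappa>3$, assume also that $\E\xi_1^3=0$. Let $\hat\sigma_t^2$ be the sample variance. There are $c,C>0$, depending only on $\kappa$ and $B$, such that
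\[
\left|\frac{\P(\hE(\cD))}{\alpha}-1\right|\le C\left(\frac{\log(m/\alpha)}{m^{1-2/\kappa}}\right)^{1/6}
\]
for every $m$-schedule and every design of level $\alpha\in(0,1/2]$ with $\log(m/\alpha)\le c\,m^{1-2/\kappa}$.
\end{proposition}

The ratio therefore tends to one for $\log(1/\alpha)=o(m^{1/3})$ under three moments, and for $\log(1/\alpha)=o(m^{1/2})$ under four moments and zero skewness. The next result shows that for $\kappa<4$, no choice of boundary on a fixed window allows a larger exponent.

\begin{proposition}[The range is optimal]\label{prop:lower}
Fix $\kappa\in(2,4)$, $\Delta\ge1$ and $K>0$. Let $\cP_\kappa$ consist of the nondegenerate i.i.d.\ laws with $\E|\xi_1|^\kappa\le7\sigma^\kappa$ and $\E\xi_1^3=0$. Let $\cD_m$ be any designs with looks in $[1,\Delta]$ and levels $\alpha_m=\exp(-Km^{1-2/\kappa})$, used with $m$-schedules and the sample variance. Then
\[
\liminf_{m\to\infty}\ \sup_{\P\in\cP_\kappa}\frac{\P(\hE(\cD_m))}{\alpha_m}\ge\frac12\exp\left\{\Big(\frac{\sqrt K}{4\Delta}\Big)^{\kappa}\right\}.
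\]
For one-sided designs the factor $1/2$ can be omitted, so the bound exceeds one for every $K>0$.
\end{proposition}

The proof is in Appendix~\ref{sec:lower}.

\subsection{General Results under Martingale Dependence}

We measure the departure from normality at scale $1/\lambda$ by the predictable quantities
\[
\ell_t(\lambda)=\E\big[\min\{\lambda^2\xi_t^2,\lambda^4\xi_t^4\}\mid\cF_{t-1}\big]+\Big|\E\big[\lambda^3\xi_t^31\{\lambda|\xi_t|\le1\}\mid\cF_{t-1}\big]\Big|,\qquad L_t(\lambda)=\sum_{i\le t}\ell_i(\lambda).
\]
From now on, $W$ is the Wiener process in which $(S_t)$ is embedded by Skorokhod's construction, recalled in Appendix~\ref{sec:embed}. It does not depend on the design. For a given $v>0$, put
\[
\cE(\cD)=\big\{\exists(s,\iota,b)\in\cD:\ \iota W(vs)>b\sqrt{vs}\big\},
\]
so that $\P(\cE(\cD))=\alpha(\cD)$. Our main result says that $\hE(\cD)$ and $\cE(\cD)$ are nearly the same event, even relative to their own small probability.

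\begin{theorem}[Coupling of the miscoverage event]\label{thm:main}
There are universal constants $\eps_0,C>0$ with the following property. Let $v>0$, $\alpha\in(0,1)$ and $\eps\in(0,\eps_0]$, and put
\[
\Lambda(s)=8\log\frac{1+\log s}{\alpha\eps}.
\]
Take any design with $\alpha(\cD)\le\alpha$ and any schedule. Let $G$ be the event that at every look $s$ of $\cD$, with $t=t(s)$,
\begin{equation}\label{eq:G}
L_t\Big(\sqrt{\Lambda(s)/(vs)}\Big)\le\eps,\qquad
\Big|\frac{V_t}{vs}-1\Big|\le\frac{\eps}{\Lambda(s)},\qquad
|\hat\sigma_t^2-\check\sigma_t^2|\le\frac{\eps\,\check\sigma_t^2}{\Lambda(s)}.
\end{equation}
Then
\[
\P\Big(G\cap\big(\hE(\cD)\,\triangle\,\cE(\cD)\big)\Big)\le C\eps^{1/6}\frac{\alpha}{1-\alpha}.
\]
In particular, $|\P(\hE(\cD))-\alpha(\cD)|\le C\eps^{1/6}\alpha/(1-\alpha)+\P(G^c)$.
\end{theorem}

The proof is in Appendix~\ref{sec:mainproof}. For independent data with a common mean, the sample variance and a deterministic schedule, the event $G$ is not random. This is why we compare $\hat\sigma_t^2$ with $\check\sigma_t^2$ rather than with the true variance.

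We draw two conclusions. The first uses polynomial rates and controls the relative error.

\begin{condition}[Polynomial rates]\label{cond:poly}
Fix $\kappa\in(2,4]$, $\gamma\in(0,1/2]$, $B\ge1$ and $\sigma>0$. If $\kappa>3$, assume that $\E[\xi_t^3\mid\cF_{t-1}]=0$ for all $t$. Let $\cA_m$ be the event that for all $t\ge m$,
\[
\sum_{i\le t}\E[|\xi_i|^\kappa\mid\cF_{i-1}]\le B(\sigma^2t^{1-\gamma})^{\kappa/2},\qquad
\Big|\frac{V_t}{\sigma^2t}-1\Big|\le Bt^{-\gamma},\qquad
|\hat\sigma_t^2-\check\sigma_t^2|\le Bt^{-\gamma}\check\sigma_t^2 .
\]
\end{condition}

\begin{theorem}[Relative error]\label{thm:relative}
In the setting of Condition~\ref{cond:poly} there are $c,C>0$, depending only on $\kappa,\gamma,B$, such that
\[
\big|\P(\hE(\cD))-\alpha\big|\le C\alpha\left(\frac{\log(m/\alpha)}{m^\gamma}\right)^{1/6}+\P(\cA_m^c)
\]
for every $m$-schedule and every design of level $\alpha\in(0,1/2]$ with $\log(m/\alpha)\le c\,m^\gamma$.
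\end{theorem}

Proposition~\ref{prop:iid} is the case $\gamma=1-2/\kappa$, in which $\P(\cA_m^c)=0$. The second conclusion needs only iterated-logarithmic rates. Write $\LL(t)=\log\log(t+16)$ and read $0/0$ as $1$.

\begin{condition}[Iterated-logarithmic rates]\label{cond:weak}
There are constants $\sigma_\P>0$ such that
\[
L_t\Big(\sqrt{\LL(t)/(\sigma_\P^2t)}\Big)+\LL(t)\Big|\frac{V_t}{\sigma_\P^2t}-1\Big|+\LL(t)\Big|\frac{\hat\sigma_t^2}{\check\sigma_t^2}-1\Big|=\bar o_\cP(1).
\]
\end{condition}

No moment of order above two is required. For i.i.d.\ data and the sample variance, it suffices that $Z=\xi_1/\sigma_\P$ satisfy $\sup_\P\E[Z^21\{|Z|>y\}]=o(1/\log\log y)$. This follows from Lemma~\ref{lem:ell}(iii) with truncation at $\sigma_\P t^{1/4}$.

\begin{theorem}[Uniformity over all designs]\label{thm:uniform}
Under Condition~\ref{cond:weak},
\[
\lim_{m\to\infty}\ \sup_{\P\in\cP}\ \sup_{\cD}\ \big|\P(\hE(\cD))-\alpha(\cD)\big|=0,
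\]
where the inner supremum runs over all designs and all $m$-schedules.
\end{theorem}

We now return to the intervals of \cite{MW}.

\begin{corollary}[Strong uniformity for every $q$]\label{cor:MW}
\leavevmode
\begin{enumerate}
\item[(i)] Condition~\ref{cond:weak} holds for independent data satisfying (M1)--(M3). It also holds for a single law satisfying (M3)--(M5).
\item[(ii)] Under Condition~\ref{cond:weak}, the intervals \eqref{eq:MW} and their one-sided versions satisfy, for every $q_0<\infty$,
\[
\lim_{m\to\infty}\ \sup_{\P\in\cP}\ \sup_{|q|\le q_0}\ \sup_{\Delta\ge1}\ \sup_{\alpha\in(0,1)}\Big|\P\big(\exists t\in\N\cap[m,\Delta m]:\tilde\mu_t\notin\bar C_t\big)-\alpha\Big|=0 .
\]
If $\Delta m$ is restricted to integers, the supremum may be taken over all $q\in\R$.
\item[(iii)] The bound of Theorem~\ref{thm:relative} applies to these intervals. Its constants do not depend on $\Delta$, or on $q$ when $\Delta m\in\N$. Otherwise they depend on a bound for $|q|$.
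\item[(iv)] For independent data with a common mean and the sample variance, (M1) and (M2) imply that $\P(\cA_m^c)=0$ for all $\P\in\cP$ and all large $m$, for a suitable choice of the constants in Condition~\ref{cond:poly}.
\end{enumerate}
\end{corollary}

Parts (i) and (ii) contain Theorems 3.3 and 3.7 of \cite{MW} and settle the case $q=1/2$. They also remove the restriction on $\alpha$ in the one-sided result \cite[Proposition 3.4]{MW}, and they give distribution-uniformity under martingale dependence. The proofs of the last three results are in Appendix~\ref{sec:conseq}.

\section{Illustration: Monitoring Many Streams}\label{sec:streams}

Suppose that $d$ streams each satisfy the assumptions of Proposition~\ref{prop:iid}, with common $\kappa$ and $B$. The dependence between streams is arbitrary. Fix $\alpha\in(0,1/2]$ and monitor each stream with its own design of level $\alpha/d$. An additive guarantee bounds the familywise error by $\alpha+d\cdot o(1)$. Proposition~\ref{prop:iid} and a union bound give
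\[
\P(\text{some stream is ever miscovered})\le\alpha+o(1)\qquad\text{whenever }\log d=o(m^{1-2/\kappa}).
\]
For independent streams and $d\to\infty$, the familywise error tends to $1-e^{-\alpha}$, as it does for Wiener processes.

For $\kappa<4$ the growth rate of $\log d$ cannot be increased. Take $d=\lfloor\alpha/\alpha_m\rfloor$ independent streams in Proposition~\ref{prop:lower}. The worst-case familywise error is then asymptotically as close to one as we wish, once $K$ is large.

\section{Group Sequential Methods and Information Time}\label{sec:info}

Theorems~\ref{thm:relative} and~\ref{thm:uniform} apply to every group sequential boundary with prespecified looks, uniformly in the number and spacing of the looks. The corresponding results in \cite[Section 5]{MW} concern the Wang--Tsiatis family.

Theorem~\ref{thm:main} also allows random schedules. It therefore covers the established practice of timing the looks by observed information \cite{LS,STR}. With this timing, the stability assumption (M4) can be dropped.

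\begin{proposition}[Horizons in information time]\label{prop:info}
Let a single law satisfy (M3) and (M5), with $V_t\to\infty$ almost surely. Use the schedule $t(s)=\min\{t:t\hat\sigma_t^2\ge vs\}$. Then $\sup_\cD|\P(\hE(\cD))-\alpha(\cD)|\to0$ as $v\to\infty$.
\end{proposition}

Here $V_t/t$ may oscillate, vanish, diverge or have a random limit. The proof is in Appendix~\ref{sec:conseq}.

\section{Discussion}

Wiener calibration of studentized confidence horizons is accurate for all boundaries and horizons at once, and it is accurate in ratio over the same range of levels as a single $t$-test.

Three limitations remain. First, we prove optimality of the range of levels, for $\kappa<4$, but not of the error exponent $1/6$. Better rates are known for the particular statistics in \cite{JSW,LSSX}. Second, the constants are not explicit. Third, for a general variance estimator or a random $V_t$, Theorem~\ref{thm:relative} controls the ratio only when $\P(\cA_m^c)=o(\alpha)$, which must be checked in the model at hand.

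\appendix
\section{Proofs of the Main Results}\label{sec:proofs}

In Appendices~\ref{sec:gauss}--\ref{sec:mainproof}, the constants $c,C>0$ and those in $O(\cdot)$ are universal, and $\eps_0$ is taken as small as needed. For an integer $j\ge1$ put
\[
p_j=j^{-1/2}e^{-j/2}.
\]
Then $p_j\ge e^{-j}$, and $p_j$ is comparable to the normal tail probability $1-\Phi(\sqrt{j+1})$. The \emph{height} of a constraint $(s,\iota,b)$ is $\max\{1,\lfloor b_+^2\rfloor\}$, where $b_+=\max\{b,0\}$.

We first split a design into cells whose weights $p_j$ sum to at most a constant times $\alpha/(1-\alpha)$. We then show that on each cell, the two crossing events disagree with probability at most $C\eps^{1/6}p_j$.

\subsection{Facts about Wiener Crossing Probabilities}\label{sec:gauss}

Let $w\in[j-3/4,j+3]$ and let $f_w$ be the density of $W(w)$. Since $w\ge j/4$, $(j+y)^2\ge j^2+2jy$ and $j^2/w\ge j-3$,
\begin{equation}\label{eq:density}
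f_w(j+y)\le Cp_j\,e^{-(j/w)y}\qquad\text{for all }y\in\R .
\end{equation}
Note that $j/w\in[1/4,1]$ for $w=j+3$, and $j/w\in[1,4]$ for $w=j-3/4$.

A \emph{$j$-cell with center $s_0$} is a finite set of constraints, all of height at least $j$, whose looks satisfy $|\log(s/s_0)|\le1/(2j)$.

\begin{lemma}[Decomposition into cells]\label{lem:cells}
A finite design with $\alpha(\cD)\le\alpha<1$ can be partitioned into sets $\cC_1,\cC_2,\dots$ such that $\cC_k$ is a $j_k$-cell and $\sum_kp_{j_k}\le C\alpha/(1-\alpha)$.
\end{lemma}

\begin{proof}
At stage $k$, choose a remaining constraint $(s_k,\iota_k,b_k)$ of least height $j_k$. Let $\cC_k$ consist of all remaining constraints with $|\log(s/s_k)|\le1/(2j_k)$, and remove them. For $k<l$ we then have
\begin{equation}\label{eq:sep}
j_k\le j_l\qquad\text{and}\qquad d_{kl}:=|\log(s_k/s_l)|>1/(2j_k).
\end{equation}
Let $A_k=\{\iota_kW(s_k)>\sqrt{(j_k+1)s_k}\}$ and $U=\sum_k1_{A_k}$. Since $b_k<\sqrt{j_k+1}$, we have $\P(U\ge1)\le\alpha$. Also $\E U$ is comparable to $\sum_kp_{j_k}$. We claim that $\operatorname{Var}U\le C\,\E U$. Given this, the Cauchy--Schwarz inequality yields
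\[
\alpha\ge\frac{(\E U)^2}{\E U^2}\ge\frac{\E U}{\E U+C},
\]
which proves the lemma.

Fix $k<l$ and write $d=d_{kl}$. The two standardized Gaussian variables have correlation $\pm e^{-d/2}$. By Plackett's identity \cite{Pla}, the derivative of a bivariate normal upper orthant probability with respect to the correlation $r$ equals the density at the corner. So the covariance of $1_{A_k}$ and $1_{A_l}$ is negative when the correlation is negative. For $r\ge0$, the density at the corner is at most
\[
\frac{1}{\sqrt{1-r}}\exp\Big\{-\frac{j_k+j_l}{2(1+r)}\Big\}\le\frac1{\sqrt{1-r}}\exp\Big\{-\frac{j_k}2-\frac{j_l(1-r)}4\Big\}.
\]
Hence in either case
\[
\operatorname{Cov}(1_{A_k},1_{A_l})\le e^{-j_k/2}\int_{1-e^{-d/2}}^1w^{-1/2}e^{-j_lw/4}\,dw .
\]
If $d\le1$, the lower limit is at least $d/4$ and the integral is at most $Cj_l^{-1/2}e^{-j_ld/32}$. If $d>1$, the integral is at most $2e^{-d/2}e^{-j_l/16}$. Both bounds are at most $Cj_l^{-1/2}(j_ld)^{-2}$. Thus the covariance is at most $Cp_{j_k}(j_ld_{kl})^{-2}$.

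By \eqref{eq:sep}, the intervals with centers $\log s_l$ and radii $1/(4j_l)$ are disjoint. For $l>k$, the distance from $\log s_k$ to any point of the $l$th interval lies between $d_{kl}/2$ and $3d_{kl}/2$. Therefore
\[
\sum_{l>k}\frac1{(j_ld_{kl})^2}\le\frac1{j_k}\sum_{l>k}\frac{1}{j_l\,d_{kl}^2}\le\frac C{j_k}\int_{|w|\ge1/(4j_k)}\frac{dw}{w^2}\le C .
\]
Summing over $k$ proves the claim.
\end{proof}

\subsection{Strong Approximation on Rare Events}\label{sec:embed}

We use the Skorokhod embedding for martingales \cite{Str}, \cite[Appendix I]{HH}, in its original two-point form. On an extension of the probability space there are a Wiener process $W$, a filtration $\cG_t\supseteq\cF_t$, and nonnegative variables $\tau_t,a_t^-,a_t^+$ with the following properties, where $T_t=\sum_{i\le t}\tau_i$.
\begin{enumerate}
\item[(E1)] $S_t=W(T_t)$, the time $T_t$ is $\cG_t$-measurable, and $W(T_t+\cdot)-W(T_t)$ is a Wiener process independent of $\cG_t$.
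\item[(E2)] $\xi_t$ has the same conditional law given $\cG_{t-1}$ as given $\cF_{t-1}$.
\item[(E3)] Given $\cG_{t-1}$ and $(a_t^-,a_t^+)$, the pair $(\xi_t,\tau_t)$ is distributed as the exit point and exit time of a Wiener process from $(-a_t^-,a_t^+)$.
\end{enumerate}
To recall the construction, write the conditional law of $\xi_t$ as a mixture of centered two-point laws. Given the data, draw independently for each $t$ the interval and the stopped Wiener path, conditioned to exit at $\xi_t$. Then concatenate the paths, appending an independent Wiener process if $\sum_t\tau_t<\infty$.

These properties are preserved when $\xi_t$, $\tau_t$ and $W$ are replaced by $\pm\lambda\xi_t$, $\lambda^2\tau_t$ and $\pm\lambda W(\cdot/\lambda^2)$. In this subsection we work at scale $\lambda=1$ and write $\ell_t=\ell_t(1)$. Define
\[
J_t=1\{|\xi_t|>1\text{ or }\tau_t>1\},\qquad\bar\xi_t=(1-J_t)\xi_t,\qquad\bar\tau_t=(1-J_t)\tau_t,\qquad D_t=(\bar\xi_t^2-\sigma_t^2,\ \bar\tau_t-\sigma_t^2).
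\]
Let $N_t$, $\bar S_t$ and $\bar Q_t$ be the partial sums of $J_t$, $\bar\xi_t$ and $\bar\xi_t^2$. Write $\E_{t-1}$ for expectation given $\cG_{t-1}$.

\begin{lemma}[One step]\label{lem:step}
On $\{\ell_t\le1\}$ we have $\sigma_t^2\le2\sqrt{\ell_t}$, and each of
\[
\E_{t-1}J_t,\quad|\E_{t-1}\bar\xi_t|,\quad|\E_{t-1}\bar\xi_t^3|,\quad\E_{t-1}\bar\xi_t^4,\quad|\E_{t-1}D_t|,\quad|\E_{t-1}\bar\xi_tD_t|,\quad\E_{t-1}|D_t|^2
\]
is at most $C\ell_t$.
\end{lemma}

\begin{proof}
We drop the index $t$ and the conditioning. Splitting at $|\xi|=1$ gives $\sigma^2\le\sqrt\ell+\ell\le2\sqrt\ell$. Also $\E\bar\xi^4\le\ell$.

Given $(a^-,a^+)$, optional stopping of the Hermite martingales gives the standard relations
\[
\E\tau=\E\xi^2=a^-a^+,\qquad\E\xi\tau=\tfrac13\E\xi^3,\qquad\E\tau^2\le4\E\xi^4 .
\]
Let $F=\{\max(a^-,a^+)>1\}$. On $F$, the larger endpoint alone contributes at least $a^-a^+/2$ to the conditional mean of $\min\{\xi^2,\xi^4\}$. Off $F$ we have $|\xi|\le1$. Hence
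\[
\E[(\xi^2+\tau)1_F]\le4\ell,\qquad\E[\tau^21_{F^c}]\le4\ell .
\]
Now $(1+\xi^2+\tau)J$ is at most $2(\xi^2+\tau)$ on $F$, and at most $3\tau^2$ off $F$. So $\E[(1+\xi^2+\tau)J]\le C\ell$. This bounds $\E J$, $|\E\bar\xi|=|\E\xi J|$ and $|\E D|$. It also gives $\E\bar\xi^3=\E[\xi^31\{|\xi|\le1\}]+O(\ell)=O(\ell)$.

Next, $\E\bar\tau^2\le\E[\tau1_F]+\E[\tau^21_{F^c}]\le8\ell$. Together with the bounds on $\E\bar\xi^4$ and $\sigma^4$, this bounds $\E|D|^2$. Finally,
\[
\E\bar\xi\bar\tau=\E[\xi\tau1_{F^c}]+O(\ell)=\tfrac13\E[\xi^31_{F^c}]+O(\ell)=\tfrac13\E[\xi^31\{|\xi|\le1\}]+O(\ell)=O(\ell).
\]
Therefore $\E\bar\xi D=(\E\bar\xi^3-\sigma^2\E\bar\xi,\ \E\bar\xi\bar\tau-\sigma^2\E\bar\xi)=O(\ell)$.
\end{proof}

Fix $j\ge1$ and $\eps\le\eps_0$, and set
\[
\delta=\eps^{2/5},\qquad g(y)=\frac1{1+e^{-2y}},\qquad\nu=\sup\{t\ge0:\ V_t\le j+2,\ L_t(1)\le6\eps\}.
\]
Then $\{t\le\nu\}\in\cG_{t-1}$. With $t$ ranging over finite times, define
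\begin{align*}
\cB&=\Big\{\exists t\le\nu:\ N_t\ge1\ \text{ or }\ \Big|\sum_{i\le t}D_i\Big|>\delta\Big\},\\
\cK&=\big\{\exists t\le\nu:\ V_t\ge j-1\ \text{ and }\ S_t^2\ge(j-1)Q_t\big\}.
\end{align*}
Off $\cB$, both $Q_t$ and $T_t$ are within $\delta$ of $V_t$ for all $t\le\nu$. The next lemma shows that $\cB$ remains unlikely when either the self-normalized sum or the Wiener process is large.

\begin{lemma}[The embedding on rare events]\label{lem:rare}
We have
\[
\text{(a)}\quad\P(\cB\cap\cK)\le C\eps^{1/5}p_j,\qquad\qquad\text{(b)}\quad\E\big[g(|W(j+3)|-j)\,1_\cB\big]\le C\eps^{1/5}p_j .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A space-time harmonic function.} For $0\le u\le j+3$ let
\[
h(y,u)=\E\,g\big(y-j+W(j+3-u)\big).
\]
Since $g'=2g(1-g)$ and $g(y)+g(-y)=1$,
\[
h_u=-\tfrac12h_{yy},\qquad0\le h_y\le2h,\qquad|\partial_y^kh|\le Ch\ \ (k\le4),\qquad h(j,u)=\tfrac12 .
\]
In particular, $\log h$ is Lipschitz in $(y,u)$ with a universal constant. By \eqref{eq:density} and $g(y)\le\min\{1,e^{2y}\}$, we have $h(0,0)\le Cp_j$.

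\medskip\noindent\textbf{Step 2: Two approximate martingales.} For $\theta\in\{0,1\}$ and $t\le\nu$ put
\[
M_t=M_t^{\theta}=e^{2N_t}\,h\big(\bar S_t-\theta(\bar Q_t-V_t),\,V_t\big).
\]
Work on $\{t\le\nu\}$. Let $(y,u)$ be the argument of $h$ at time $t-1$, and let $\zeta=\bar\xi_t-\theta(\bar\xi_t^2-\sigma_t^2)$. Both $\zeta$ and $\sigma_t^2$ are bounded. Taylor's formula and the heat equation give
\[
h(y+\zeta,u+\sigma_t^2)=h+h_y\zeta+\tfrac12h_{yy}(\zeta^2-\sigma_t^2)+\tfrac16h_{yyy}(\zeta^3-3\sigma_t^2\zeta)+h\cdot O(\zeta^4+\sigma_t^4),
\]
with $h$ and its derivatives on the right evaluated at $(y,u)$. By Lemma~\ref{lem:step} and the inequality $\bar\xi_t^2|D_t|\le\bar\xi_t^4+|D_t|^2$, the conditional means of $\zeta$, $\zeta^2-\sigma_t^2$, $\zeta^3$ and $\zeta^4$ are all $O(\ell_t)$. The factor $e^{2J_t}$ changes the conditional mean of the left side by $h\cdot O(\E_{t-1}J_t)$. Hence
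\begin{equation}\label{eq:approxmg}
\E_{t-1}M_t=M_{t-1}\big(1+O(\ell_t)\big).
\end{equation}
Put $r_t=M_t/\E_{t-1}M_t$. Then $r_t\le C$, and the expansion to first order gives
\begin{equation}\label{eq:ratio}
r_t=1+\beta_t\bar\xi_t+O\big(\bar\xi_t^2+\sigma_t^2+|D_t|+J_t+\ell_t\big),
\end{equation}
where $\beta_t=h_y/h\in[0,2]$ is $\cG_{t-1}$-measurable.

\medskip\noindent\textbf{Step 3: A change of measure.} Let $\rho\le\nu$ be a bounded stopping time. Let $\widetilde\P$ be the probability measure with density $\prod_{t\le\rho}r_t$. By \eqref{eq:approxmg} and $\sum_{t\le\nu}\ell_t\le6\eps$,
\begin{equation}\label{eq:RN}
\frac{d\widetilde\P}{d\P}=e^{O(\eps)}\frac{M_\rho}{h(0,0)} .
\end{equation}
Under $\widetilde\P$, step $t$ has conditional density $r_t$ if $t\le\rho$, and conditional density $1$ otherwise. Lemma~\ref{lem:step} and \eqref{eq:ratio} therefore give, on $\{t\le\nu\}$,
\[
\widetilde\E_{t-1}J_t+|\widetilde\E_{t-1}D_t|+\widetilde\E_{t-1}|D_t|^2\le C\ell_t .
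\]
Thus $\widetilde\P(N_\nu\ge1)\le C\eps$. Moreover, $\sum_{i\le t\wedge\nu}D_i$ is the sum of a drift bounded by $C\eps\le\delta/2$ and a $\widetilde\P$-martingale with second moment at most $C\eps$. Doob's inequality yields
\begin{equation}\label{eq:tiltedbad}
\widetilde\P(\cB)\le C\eps/\delta^2=C\eps^{1/5}.
\end{equation}

\medskip\noindent\textbf{Step 4: Proof of (a).} Changing the signs of $\xi$ and $W$ leaves $\cB$ and $\nu$ unchanged. So it suffices to treat the part of $\cK$ where $S_t\ge\sqrt{(j-1)Q_t}$.

After any stopping time, the conditional probability of a further index $t\le\nu$ with $J_t=1$ is at most $C\eps$. Hence $\P(N_\nu\ge j)\le(C\eps)^j\le C\eps p_j$. If instead $N_t\le j-1$, two applications of the Cauchy--Schwarz inequality give
\[
\bar S_t+\sqrt{N_t(Q_t-\bar Q_t)}\ \ge\ S_t\ \ge\ \sqrt{(j-1)Q_t}\ \ge\ \sqrt{(j-1-N_t)\bar Q_t}+\sqrt{N_t(Q_t-\bar Q_t)} .
\]
So $\bar S_t\ge\min\{j-1-N_t,\bar Q_t\}$. Since $V_t\ge j-1$, it follows that
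\[
\bar S_t+N_t\ge j-1\qquad\text{or}\qquad\bar S_t-(\bar Q_t-V_t)\ge j-1 .
\]
As $0\le h_y\le2h$ and $h(j,\cdot)=1/2$, we get $M_t^0\ge e^{-2}/2$ in the first case and $M_t^1\ge e^{-2}/2$ in the second.

Let $\rho_\theta$ be the first $t\le\nu$ with $M_t^\theta\ge e^{-2}/2$, or $\infty$ if there is none. Apply Step 3 with $\rho=\rho_\theta\wedge\nu\wedge n$. On $\{\rho_\theta\le n\}$ the density \eqref{eq:RN} is at least $c/p_j$. By \eqref{eq:tiltedbad},
\[
\P(\cB\cap\{\rho_\theta\le n\})\le Cp_j\,\widetilde\P(\cB)\le C\eps^{1/5}p_j .
\]
Let $n\to\infty$ and add the bounds for $\theta=0$ and $\theta=1$.

\medskip\noindent\textbf{Step 5: Proof of (b).} Take $\theta=0$ and $\rho=\nu\wedge n$. Define $\cB_n\in\cG_\rho$ in the same way as $\cB$, with $\rho$ in place of $\nu$. Off $\cB_n$ we have $M_\rho=h(W(T_\rho),V_\rho)$, $|T_\rho-V_\rho|\le\delta$ and $T_\rho\le j+3$. We use in turn (E1), the Lipschitz property of $\log h$, and \eqref{eq:RN}--\eqref{eq:tiltedbad}:
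\begin{align*}
\E\big[g(W(j+3)-j)1_{\cB_n^c}\big]&=\E\big[h(W(T_\rho),T_\rho)1_{\cB_n^c}\big]\\
&\ge e^{-C\delta}\,\E\big[M_\rho1_{\cB_n^c}\big]\ \ge\ (1-C\eps^{1/5})\,h(0,0).
\end{align*}
Subtract this from $\E g(W(j+3)-j)=h(0,0)$ and let $n\to\infty$. This gives $\E[g(W(j+3)-j)1_\cB]\le C\eps^{1/5}p_j$. The same bound holds for $-W$, and (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{lemma}[One cell]\label{lem:cell}
In the setting of Theorem~\ref{thm:main}, let $\cC$ be a $j$-cell whose looks $s$ are looks of $\cD$ and satisfy $j\le\Lambda(s)$. Then
\[
\P\big(G\cap(\hE(\cC)\triangle\cE(\cC))\big)\le C\eps^{1/6}p_j .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Rescaling.} Let $s_0$ be the center of the cell and put $\lambda^2=j/(vs_0)$. Multiply the data and $\hat\sigma_t$ by $\lambda$, and rescale $W$ accordingly. We use the notation of Appendix~\ref{sec:embed} for the rescaled objects. To a constraint $(s,\iota,b)$ attach
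\[
t=t(s),\qquad u=js/s_0\in[j-\tfrac12,\,j+1].
\]
The data violate this constraint if $\iota S_t>b\sqrt{t\hat\sigma_t^2}$, and $W$ violates it if $\iota W(u)>b\sqrt u$.

We work on $G$. Since $\lambda^2\le e^{1/2}\Lambda(s)/(vs)$, Lemma~\ref{lem:ell}(i) and \eqref{eq:G} give
\[
L_t(1)\le2e\,\eps\le6\eps,\qquad|V_t-u|\le2\eps,\qquad|\hat\sigma_t^2-\check\sigma_t^2|\le\eps\check\sigma_t^2/j .
\]
Hence $t\le\nu$ and $V_t\ge\max\{j-1,j/4\}$. By Lemma~\ref{lem:step}, $V_t\le2\sum_{i\le t}\sqrt{\ell_i}\le2\sqrt{6\eps t}$, so
\begin{equation}\label{eq:tlarge}
j^2/t\le C\eps .
\end{equation}
Off $\cB$ we also have
\begin{equation}\label{eq:clocks}
|T_t-u|\le2\delta,\qquad|Q_t-u|\le2\delta .
\end{equation}

\medskip\noindent\textbf{Step 2: A violation forces $W$ to be large.} If the data violate the constraint, then $S_t^2\ge(j-1)Q_t$. This is trivial for $j=1$. For $j\ge2$ we have $b\ge\sqrt j$, so $S_t^2\ge(j-\eps)(Q_t-S_t^2/t)$. By \eqref{eq:tlarge}, this gives $S_t^2\ge(j-\eps-j^2/t)Q_t\ge(j-1)Q_t$. Thus $G\cap\hE(\cC)\subseteq\cK$.

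Put $u_0=j-3/4$, $I=[u_0,j+3]$ and $\cH=\{\max_I|W|\ge j-1\}$. Then $\cE(\cC)\subseteq\cH$. Off $\cB$, a violation by the data also implies $\cH$, because \eqref{eq:clocks} gives $T_t\in I$ and $|W(T_t)|\ge\sqrt{(j-1)Q_t}\ge j-1$. By Lemma~\ref{lem:rare}(a), we may therefore restrict attention to $\cH$ at a cost of $C\eps^{1/5}p_j$.

\medskip\noindent\textbf{Step 3: Removing exceptional paths.} Let $\eta=\eps^{1/6}$ and
\[
Y=\max_{w\in I}|W(w)-W(u_0)|,\qquad\omega=\max\big\{|W(w)-W(w')|:\ w,w'\in I,\ |w-w'|\le2\delta\big\}.
\]
The pair $(Y,\omega)$ is independent of $W(u_0)$, and $\cH\subseteq\{|W(u_0)|\ge j-1-Y\}$. So \eqref{eq:density} gives $\P(\cH\mid Y,\omega)\le Cp_je^{4Y}$. Let
\[
\cN_1=\{e^{4Y}>\eps^{-1/30}\}\cup\{\omega>\eta\},\qquad\cN_2=\{\max_I|W|>j\eps^{-1/5}\}.
\]
The interval $I$ has fixed length, so $Y$ has Gaussian tails and $\P(\omega>\eta)\le C\delta^{-1}e^{-c\eta^2/\delta}$. Here $\eta^2/\delta=\eps^{-1/15}$. Hence $\P(\cN_1)\le C\eps^2$, and the Cauchy--Schwarz inequality gives $\P(\cH\cap\cN_1)\le C\eps p_j$. Also $\P(\cN_2)\le2\exp(-j\eps^{-2/5}/8)\le C\eps p_j$.

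On $\cH\setminus\cN_1$ we have $|W(j+3)|\ge j-1-2Y$, and so $g(|W(j+3)|-j)\ge c\,\eps^{1/30}$. Lemma~\ref{lem:rare}(b) now gives
\[
\P\big((\cH\setminus\cN_1)\cap\cB\big)\le C\eps^{1/5-1/30}p_j=C\eta p_j .
\]
It remains to consider outcomes in $G\setminus(\cB\cup\cN_1\cup\cN_2)$.

\medskip\noindent\textbf{Step 4: Comparing the two statistics.} For these outcomes $|S_t|\le j\eps^{-1/5}$, so \eqref{eq:tlarge} gives $S_t^2/t\le C\eps^{3/5}\le\delta$. With \eqref{eq:clocks} we obtain $|t\check\sigma_t^2-u|\le3\delta$, and then $|t\hat\sigma_t^2-u|\le4\delta$. Hence, at every constraint of the cell,
\[
\Big|S_t\sqrt{u/(t\hat\sigma_t^2)}-W(u)\Big|\le|S_t|\,\frac{C\delta}{j}+\omega\le C\eps^{1/5}+\eta\le2\eta .
\]
Let $\Xi_\iota$ be the maximum of $\iota W(u)-b\sqrt u$ over the constraints in $\cC$ with sign $\iota$. The last display shows that $\hE(\cC)$ and $\cE(\cC)$ can disagree only if $|\Xi_\iota|\le2\eta$ for some sign $\iota$ that occurs in $\cC$.

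\medskip\noindent\textbf{Step 5: Anti-concentration.} Write $\Xi_\iota=\iota W(u_0)-\Gamma$. The variable $\Gamma$ depends only on the increments of $W$ after $u_0$, so $(\Gamma,Y)$ is independent of $W(u_0)$. If $j\ge2$, then $\Gamma\ge j-1-Y$, and \eqref{eq:density} gives
\[
\P(|\Xi_\iota|\le2\eta)\le C\eta p_j\,\E e^{4Y}\le C\eta p_j .
\]
If $j=1$, the same bound holds because $W(u_0)$ has a bounded density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a design \emph{capped} if its looks are looks of $\cD$, its level is at most $\alpha$, and its thresholds satisfy $b\le\sqrt{\Lambda(s)}$. Since $\Lambda\ge1$, each of its constraints has height at most $\Lambda(s)$. For a finite capped design $\cD'$, Lemmas~\ref{lem:cells} and~\ref{lem:cell} give
\begin{equation}\label{eq:capped}
\P\big(G\cap(\hE(\cD')\triangle\cE(\cD'))\big)\le\sum_kC\eps^{1/6}p_{j_k}\le C\eps^{1/6}\frac\alpha{1-\alpha}.
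\end{equation}
Exhaustion by finite subsets and Fatou's lemma extend \eqref{eq:capped} to all capped designs.

Now let $\cD'$ consist of the constraints of $\cD$ with $b\le\sqrt{\Lambda(s)}$. Let $\cD''$ consist of the other constraints, with their thresholds lowered to $\sqrt{\Lambda(s)}$. By the reflection principle on dyadic blocks,
\[
\alpha(\cD'')\le\sum_{i\ge0}\P\Big(\max_{s\le2^{i+1}}|W(s)|>\sqrt{2^i\Lambda(2^i)}\Big)\le\sum_{i\ge0}\frac{2(\alpha\eps)^2}{(1+i\log2)^2}\le\alpha\eps .
\]
So both designs are capped. We have $\hE(\cD')\subseteq\hE(\cD)\subseteq\hE(\cD')\cup\hE(\cD'')$, and likewise for $\cE$. Hence
\[
\hE(\cD)\triangle\cE(\cD)\ \subseteq\ \big(\hE(\cD')\triangle\cE(\cD')\big)\cup\big(\hE(\cD'')\triangle\cE(\cD'')\big)\cup\cE(\cD'').
\]
Two applications of \eqref{eq:capped} finish the proof.
\end{proof}

\subsection{Proofs of the Consequences}\label{sec:conseq}

For an $m$-schedule and $t=t(s)$, we have $t\ge m$, $ms/2\le t\le2ms$ and $|t/(ms)-1|\le2/t$.

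\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Let $v=m\sigma^2$, $y=\log(m/\alpha)/m^\gamma\le1$ and $\eps=Ky$, with $K\ge2$ to be chosen. Then $\eps\ge1/m$, so
\[
\Lambda(s)\le8\log(1+\log s)+8\log(m/\alpha)\le Cy\,t^\gamma,
\]
where $C$ does not depend on $K$. On $\cA_m$, Lemma~\ref{lem:ell}(ii) gives
\[
L_t\Big(\sqrt{\Lambda(s)/(vs)}\Big)\le C\big(\Lambda(s)t^{-\gamma}\big)^{\kappa/2}\le Cy .
\]
Similarly, $\Lambda(s)|V_t/(vs)-1|\le Cy$ and $\Lambda(s)|\hat\sigma_t^2-\check\sigma_t^2|\le Cy\,\check\sigma_t^2$. Thus $\cA_m\subseteq G$ for a large enough $K=K(\kappa,\gamma,B)$. Take $c=\eps_0/K$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix $\alpha\in(0,1)$ and $\eps\le\eps_0$, and let $v=m\sigma_\P^2$. There is $K=K(\alpha,\eps)$ with $\Lambda(s)\le K\LL(t(s))$ for all $s$ and all $m$-schedules. By Condition~\ref{cond:weak} and Lemma~\ref{lem:ell}(i), $\P(G^c)\to0$ uniformly over laws, designs and schedules. Apply Theorem~\ref{thm:main}, let $m\to\infty$, and then let $\eps\to0$. This proves the claim for designs of level at most $\alpha$.

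A design $\cD$ of level above $\alpha$ has a finite subset of level above $\alpha$. Raise the thresholds of this subset by a common amount until its level equals $\alpha$, which is possible by continuity. This can only shrink the miscoverage event, so $\P(\hE(\cD))\ge\alpha-o(1)$ uniformly. The error for $\cD$ is therefore at most $1-\alpha+o(1)$. Let $\alpha\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MW}]
\textbf{Parts (i) and (iv).} Suppose the data are independent. By (M2), $\inf_\P\sigma_\P>0$. By (M1), $\sum_{i\le t}\E|\xi_i|^\kappa\le Ct^{1+\delta_0}$. Let $r=\min\{\kappa,3\}$. H\"older's inequality gives
\[
V_t^{-r/2}\sum_{i\le t}\E|\xi_i|^r\le\Big(V_t^{-\kappa/2}\sum_{i\le t}\E|\xi_i|^\kappa\Big)^{(r-2)/(\kappa-2)} .
\]
Since $1+\delta_0<\kappa/2$, the right side decays polynomially, uniformly in $\P$. So the first two inequalities of Condition~\ref{cond:poly} hold for all large $t$, with moment order $r$, $\sigma=\sigma_\P$, and some $\gamma$ and $B$ that do not depend on $\P$. This proves (iv). By Lemma~\ref{lem:ell}(ii), it also handles the first two terms in Condition~\ref{cond:weak}.

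For the third term, we use the von Bahr--Esseen bound $\E|Q_n-V_n|^{r/2}\le C\sum_{i\le n}\E|\xi_i|^r$. With Doob's inequality it gives, for large $k$,
\[
\P\Big(\max_{t\le2^k}|Q_t-V_t|>\frac{\sigma_\P^22^k}k\Big)\le Ck^{r/2}2^{-k\gamma r/2},\qquad\P\Big(\max_{t\le2^k}S_t^2>\frac{\sigma_\P^24^k}k\Big)\le Ck2^{-k}.
\]
These bounds are summable in $k$ and uniform in $\P$. Hence $\LL(t)|t\check\sigma_t^2/V_t-1|=\bar o_\cP(1)$, and (M3) completes the verification.

Under (M3)--(M5), Condition~\ref{cond:weak} follows from Lemma~\ref{lem:mg} and Lemma~\ref{lem:ell}(i), because $V_t/(\sigma_\P^2t)\to1$ at a polynomial rate.

\medskip\noindent\textbf{Parts (ii) and (iii).} Let $b(s)=\Psi^{-1}(1-\alpha;\Delta,q)\,s^{1/2-q}$. The radius of \eqref{eq:MW} is then $b(t/m)\hat\sigma_t/\sqrt t$. Let $\cD$ consist of the constraints $(s,\pm1,b(s))$ with $s\in(\mathbb Q\cap[1,\Delta])\cup\{\Delta\}$. By continuity of $W$, its level is exactly $\alpha$. In the one-sided case, use one sign and the one-sided quantile. In both cases $b$ is monotone.

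Put $n=\lfloor\Delta m\rfloor$. Choose $t(s)=\lfloor ms\rfloor$ if $b$ is nondecreasing, and $t(s)=\min\{\lceil ms\rceil,n\}$ otherwise. The smallest threshold applied at sample size $t$ is then $b(t/m)$, so $\hE(\cD)$ is the miscoverage event of \eqref{eq:MW}.

There is one exception. If $b$ is decreasing and $\Delta m\notin\N$, the smallest threshold at $t=n$ is $b(\Delta)$. In that case, replace $\hat\sigma_n$ by $\hat\sigma_n(n/(\Delta m))^{1/2-q}$ in the definition of $\hE(\cD)$, which restores the identity of the two events. For $|q|\le q_0$ this factor is $1+O(1/n)$, with a constant depending only on $q_0$. It only enlarges $B$ in Condition~\ref{cond:poly}, and it does not affect the uniform convergence $\P(G^c)\to0$ in the preceding proof. The conclusions of Theorems~\ref{thm:relative} and~\ref{thm:uniform} therefore apply.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
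By (M3) and Lemma~\ref{lem:mg}, almost surely each of $t\hat\sigma_t^2$, $t\check\sigma_t^2$ and $V_{t-1}$ equals $V_t(1+o(1/\log V_t))$. In particular $t(s)$ is finite, and $t(s)\ge t(1)\to\infty$ as $v\to\infty$. At $t=t(s)$ we have $(t-1)\hat\sigma_{t-1}^2<vs\le t\hat\sigma_t^2$. Hence
\[
V_{t(s)}=vs\,\big(1+o(1/\log(vs))\big)\qquad\text{uniformly in }s\ge1 .
\]
For fixed $\alpha$ and $\eps$ we have $\Lambda(s)\le K\log(vs)$ for all $v\ge2$. So by Lemmas~\ref{lem:mg} and~\ref{lem:ell}(i), almost surely \eqref{eq:G} holds for all $s\ge1$ once $v$ is large. Thus $\P(G^c)\to0$ uniformly over designs, and we conclude as in the proof of Theorem~\ref{thm:uniform}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

\textbf{Step 1: The law.} Put $a=(\sqrt K/(4\Delta))^\kappa$, $p=a/m$ and $w=p^{-1/\kappa}$. Let $X_1$ equal $-w$ with probability $p$, equal $2w$ with probability $p'\in[0,p/8]$, and be drawn from $N(\mu,1)$ otherwise. Define $\mu$ by
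\[
(1-p-p')\mu=(p-2p')w .
\]
Then $\E X_1=0$, and $\frac34pw\le\mu\le2pw$ for large $m$. The third moment is
\[
(1-p-p')(\mu^3+3\mu)-(p-8p')w^3 .
\]
For large $m$ it is negative at $p'=0$ and positive at $p'=p/8$. Choose $p'$ so that it vanishes. The variance is at least $1-o(1)$, and $\E|X_1|^\kappa\le3+1+2^\kappa/8+o(1)$. So the resulting i.i.d.\ law $\P_m$ lies in $\cP_\kappa$ for large $m$.

Let $n=\lceil\Delta m\rceil$. For large $m$, the first $n$ draws all come from the normal component with probability at least $e^{-2a\Delta}$. Conditionally on this event they are i.i.d.\ $N(\mu,1)$.

\medskip\noindent\textbf{Step 2: Comparison with standard normal data.} Write $S_t=X_1+\dots+X_t$, and let $\rho$ be the first sample size at which the intervals exclude $0$. Let $\P_0$ be the i.i.d.\ $N(0,1)$ law. Since $1-2/\kappa<1/2$, Proposition~\ref{prop:iid} with four moments gives $\P_0(\rho\le n)=\alpha_m(1+o(1))$. After reflecting the data and the design if necessary, at least half of this probability comes from $\{S_\rho>0\}$. For a one-sided design, all of it does.

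Every threshold of $\cD_m$ is at least
\[
z=\Phi^{-1}(1-\alpha_m)=(1+o(1))\sqrt{2Km^{1-2/\kappa}} .
\]
The sequence $t\hat\sigma_t^2$ is nondecreasing, and a chi-squared bound gives $\P_0(m\hat\sigma_m^2<m/2)\le e^{-cm}=o(\alpha_m)$. Outside this event, on $\{\rho\le n,\ S_\rho>0\}$,
\[
\mu S_\rho\ge\mu z\sqrt{m/2}\ge\tfrac34\sqrt K\,a^{1-1/\kappa}-o(1)=3a\Delta-o(1).
\]
Also $n\mu^2=O(m^{2/\kappa-1})\to0$. Using the Gaussian likelihood ratio at time $\rho$,
\[
\P_m(\hE(\cD_m))\ge e^{-2a\Delta}\,\E_{\P_0}\big[e^{\mu S_\rho-\rho\mu^2/2}1\{\rho\le n\}\big]\ge\big(\tfrac12-o(1)\big)e^{a\Delta}\alpha_m .
\]
For one-sided designs, $1/2$ is replaced by $1$. Since $\Delta\ge1$, the proposition follows. \qed

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:ell}
Let $\lambda,K,y>0$.
\begin{enumerate}
\item[(i)] $\ell_t(K\lambda)\le2\max\{1,K\}^4\,\ell_t(\lambda)$.
\item[(ii)] $\ell_t(\lambda)\le2\lambda^\kappa\E[|\xi_t|^\kappa\mid\cF_{t-1}]$ for $\kappa\in(2,3]$. The same holds for $\kappa\in(3,4]$ if $\E[\xi_t^3\mid\cF_{t-1}]=0$.
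\item[(iii)] $\ell_t(\lambda)\le2\lambda^3y\sigma_t^2+2\lambda^2\E[\xi_t^21\{|\xi_t|>y\}\mid\cF_{t-1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z=\lambda\xi_t$ and $\psi=\min\{Z^2,Z^4\}$. For (i), the first term of $\ell_t$ grows by a factor of at most $\max\{1,K\}^4$. In the second term, the truncation changes only when $|Z|$ lies between $1$ and $1/K$. On that set $K^3|Z|^3\le\max\{1,K\}^4\psi$, and (i) follows.

Both integrands in $\ell_t$ are at most $\min\{Z^2,|Z|^3\}$ in absolute value. This gives (iii), and (ii) for $\kappa\le3$. If the third moment vanishes, the second term of $\ell_t$ equals $|\E[Z^31\{|Z|>1\}\mid\cF_{t-1}]|$. For $\kappa\in(3,4]$, both $\psi$ and $|Z|^31\{|Z|>1\}$ are at most $|Z|^\kappa$.
\end{proof}

\begin{lemma}\label{lem:mg}
Assume (M5) and $V_t\to\infty$ almost surely. Then almost surely $\log V_t=O(\log t)$, and
\[
L_t\Big(\sqrt{(\log V_t)/V_t}\Big)\to0,\qquad\frac{\sigma_t^2}{V_t}=o\Big(\frac1{\log V_t}\Big),\qquad\frac{t\check\sigma_t^2}{V_t}-1=o\Big(\frac1{\log V_t}\Big).
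\]
\end{lemma}

\begin{proof}
Let $w_t=\E[\xi_t^21\{|\xi_t|>V_t^{1/\kappa}\}\mid\cF_{t-1}]$. Kronecker's lemma gives $\sum_{i\le t}w_i=o(V_t^{2/\kappa})$. The inequality $\sigma_t^2\le V_t^{2/\kappa}+w_t$ then gives the claim about $\sigma_t^2$. Summing it gives $V_t\le(t+o(1))V_t^{2/\kappa}$, so $\log V_t=O(\log t)$. By Lemma~\ref{lem:ell}(iii),
\[
L_t(\lambda)\le2\lambda^3V_t^{1+1/\kappa}+2\lambda^2\sum_{i\le t}w_i,
\]
which tends to zero for $\lambda^2=(\log V_t)/V_t$.

By the conditional Borel--Cantelli lemma, $|\xi_t|\le V_t^{1/\kappa}$ for all large $t$. The martingale with increments $\xi_t^21\{|\xi_t|\le V_t^{1/\kappa}\}-(\sigma_t^2-w_t)$ has predictable variation at most $V_t^{1+2/\kappa}$. The martingale strong law \cite[Theorem 2.18]{HH}, applied to this martingale and to $S_t$, gives
\[
Q_t-V_t=o\big(V_t^{1/2+1/\kappa}\log V_t\big),\qquad S_t=o\big(V_t^{1/2}\log V_t\big).
\]
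Since $t\check\sigma_t^2=Q_t-S_t^2/t$ and $(\log V_t)^3/t\to0$, the last claim follows.
\end{proof}

\end{document}
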